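# Completing Coarsened Causal DAG Models: Existence and Optimal Size of Causal Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

A coarsening of a causal DAG has few nodes, but each node still carries the entire state of a cluster of variables. We ask when these states can be replaced by a few measurable macro-variables that again form an unconfounded causal model, with the same causal order and approximately correct interventional distributions. We answer this for every coarsening $H$, with no assumptions on the mechanisms, by (i) proving that a high-level graph always admits abstractions of size independent of the low-level model exactly when it has a suitably placed node for each set in the Dedekind–MacNeille completion of $H$, (ii) constructing such abstractions by randomly probing a simulator, and (iii) showing that retaining $\ell$ bits per cluster takes $\Theta(\ell^{\alpha(H)})$ bits in the worst case, for an explicit integer $\alpha(H)$.

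## 1 Introduction

Much of science relies on large causal systems having small causal descriptions. A neuroscientist who records millions of neurons hopes to explain the effect of a stimulus through a few population-level quantities. A climate scientist hopes that a few indices account for the dependence between distant regions. In both cases the summaries should be measurable, should contain their own common causes, and should respond to experiments one mechanism at a time.

Madaleno et al. (2026) address the graphical half of this problem. They group the variables of a DAG into the parts of a *coarsening*, and they learn one from interventional data. They describe their graphical conditions as necessary but not sufficient for a reasonable abstraction. One thing still missing is compression, since a part containing a million variables has a million-dimensional state. Summarizing that state generally destroys the Markov property, because the discarded detail becomes a hidden confounder.

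Existing work says what an exact or approximate abstraction is (Rubenstein et al., 2017; Beckers and Halpern, 2019; Beckers et al., 2019), and when a given merging of states preserves a factorization (Hoessly, 2024). Small abstractions are obtained by assuming low-dimensional bottlenecks (Bing et al., 2026) or linearity. Closest to our question, Massidda et al. (2026) add variables to a linear abstraction until it is unconfounded. Appendix A discusses further work and the origins of our techniques.

Our main contribution is an existence theorem that covers all graphs and all mechanisms, together with matching impossibility results. The governing object is the lattice generated by the ancestor sets of the coarsening. It tells us:

1. **Which macro-variables are needed.** One for each nonempty intersection of ancestor sets suffices, however large the low-level model is. If any of them is omitted, some model can be compressed by at most a constant factor.
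2. **How to find them.** They record how downstream summaries respond in a few random reruns of the system.
3. **How large they must be.** The optimal worst-case size is polynomial, and we determine its degree for every coarsening.

Section 2 defines the problem and states the main theorem. Section 3 gives the construction, and Section 4 gives the lower bounds. Section 5 discusses limitations. All proofs are in Appendix B.

## 2 Abstracting Coarsened DAGs

Throughout, $H$ is a DAG on a set $V$ of $k$ nodes, called *clusters*. We write $\mathrm{pa}(v)$ and $\mathrm{an}(v)$ for parents and ancestors in $H$. In every graph, a node counts as its own ancestor. A set is *ancestral* if it contains the ancestors of all its members. Logarithms are binary, $\mathrm{Ent}$ is entropy, $I$ is mutual information, and $\mathrm{TV}$ is total variation distance.

### 2.1 Models and Abstractions

**Definition 1.** A *model* on $H$ assigns to each cluster $v$ a measurable state space, a noise variable $\xi_v$, a menu of $m$ mechanisms $g_v^1,\dots,g_v^m$, and a *feature* $f_v$ mapping states to $\{0,1\}^\ell$, where $\ell\ge1$. The noise variables are independent. Each *environment* $e\in[m]^V$ generates a state $X^e$ by
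$$X_v^e=g_v^{e_v}\big(X^e_{\mathrm{pa}(v)},\xi_v\big).$$
The environment $(1,\dots,1)$ is called *observational*.

Any structural model with independent noise on a fine-grained DAG, with finitely many hard or soft interventions, gives a model on each of its coarsenings. The state $X_v$ collects the variables in part $v$, and the menu lists what the interventions do to that part. The environments include the original interventions and their combinations across parts. The features are whatever the investigator wants to retain.

The high-level graph may have extra nodes, but it must tell the truth about which clusters cause which.

**Definition 2.** An *extension* of $H$ is a DAG $D$ whose nodes include $V$ and whose ancestor relation on $V$ is that of $H$. The *profile* $W_j$ of a node $j$ of $D$ is the set of clusters that are ancestors of $j$ in $D$.

**Definition 3.** An *$\varepsilon$-abstraction* of a model on an extension $D$ consists of maps $\tau_j$ into $\{0,1\}^{b_j}$, one for each node of $D$. They define macro-variables $Y_j^e=\tau_j(X^e,\zeta)$, where $\zeta$ is optional randomness independent of $\xi$. We require:

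1. *Retention:* $f_v(X_v^e)$ is a function of $Y_v^e$, the same for all $e$.
2. *Causal order:* if $e$ and $e'$ agree on $W_j$, then $Y_j^e=Y_j^{e'}$ almost surely.
3. *Modularity:* there are kernels $Q_v^a$ for $v\in V$, $a\in[m]$, and $Q_j$ for $j\notin V$, such that for every $e$ the law of $Y^e$ is within total variation $\varepsilon$ of
$$Q^e(y)=\prod_{v\in V}Q_v^{e_v}\big(y_v\mid y_{\mathrm{pa}_D(v)}\big)\prod_{j\notin V}Q_j\big(y_j\mid y_{\mathrm{pa}_D(j)}\big).$$

The *size* of the abstraction is $\sum_j b_j$.

Modularity is the coarse Markov condition of Madaleno et al. (2026), imposed after compression. It says that there is no hidden confounding and that intervening on a cluster changes only that cluster's kernel. Causal order says that an intervention never changes a macro-variable that is not downstream of it. It holds automatically when $\tau_j$ reads only the clusters in $W_j$.

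### 2.2 The Completion

**Definition 4.** Let $\mathcal L$ be the family of nonempty sets of the form $\bigcap_{v\in U}\mathrm{an}(v)$ with $\emptyset\ne U\subseteq V$, and let $K=|\mathcal L|$. The *completion* $\widehat H$ is the DAG on $\mathcal L$ with an edge $A\to B$ whenever $A\subsetneq B$. Identifying $v$ with $\mathrm{an}(v)$ makes it an extension of $H$.

For $A\in\mathcal L$, put $A^\uparrow=\{v: A\subseteq \mathrm{an}(v)\}$. An extension $D$ is *interpolating* if for each $A\in\mathcal L$ it has a node $j(A)$ that is a descendant of every cluster in $A$ and an ancestor of every cluster in $A^\uparrow$.

Up to a top and a bottom element, $\mathcal L$ is the Dedekind–MacNeille completion of the ancestor order (MacNeille, 1937).

**Proposition 5.** *The completion is interpolating. In any interpolating extension, $j(A)$ has profile $A$. Hence such an extension has at least $K$ nodes, and if it has exactly $K$, it is a subgraph of $\widehat H$ once nodes are named by their profiles. The graph $H$ itself is interpolating if and only if every nonempty set $\mathrm{an}(u)\cap\mathrm{an}(v)$ equals $\mathrm{an}(w)$ for some $w$.*

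A *splitting* of $C\in\mathcal L$ is an ordered pair $(A,B)$ of members of $\mathcal L$, both different from $C$, with $A\cap B=C$. Working from larger sets to smaller ones, define
$$\alpha(C)=\begin{cases}1&\text{if $C$ has no splitting,}\\ \max\{\alpha(A)+\alpha(B):(A,B)\text{ splits }C\}&\text{otherwise,}\end{cases}$$
and let $\alpha(H)=\max_C\alpha(C)$.

Let $\mathrm{Size}_D(\ell,m,\varepsilon)$ be the supremum, over all models on $H$, of the least size of an $\varepsilon$-abstraction on $D$. The least size is infinite if there is no such abstraction. Our main result determines this quantity up to constant factors.

**Theorem 6.** *Fix a DAG $H$ on $k$ nodes, an extension $D$, an integer $m\ge2$, and $0<\varepsilon\le2^{-7k}$.*

1. *If $D$ is interpolating, then $\mathrm{Size}_D(\ell,m,\varepsilon)=\Theta\big(\ell^{\alpha(H)}\big)$ as $\ell\to\infty$.*
2. *Otherwise, $\mathrm{Size}_D(\ell,m,\varepsilon)=\infty$ for every $\ell$.*

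The supremum ranges over clusters of any dimension and mechanisms of any complexity. So every model has a small abstraction on $\widehat H$, and $\mathcal L$ is the unique smallest set of profiles for which this can be guaranteed. Theorem 6 follows from Corollary 10 and Theorems 11 and 12 below.

**Example 7.** Let $H$ have the edges $1\to3$, $1\to4$, $2\to3$ and $2\to4$. Clusters 1 and 2 hold long random bit strings, and the features of clusters 3 and 4 both equal their inner product modulo 2. Short separate summaries of the two strings reveal almost nothing about this bit, so they leave 3 and 4 confounded. The completion adds the node $\{1,2\}$, which can store the joint quantity. Here $\alpha(H)=2$.

The same pattern occurs in the coarsening that Madaleno et al. (2026) learn from the ungrouped light-tunnel data, where three color parts are common parents of two sensor parts. Its completion adds exactly one node, a joint color variable.

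**Example 8.** A directed path has $\alpha=1$. A complete binary tree of depth $h$, directed away from its root, has $\alpha=2^h$. Neither needs extra nodes. In contrast, take $r\ge3$ sources and $r$ sinks, where sink $i$ is a child of every source except source $i$. Then $K=2^r-2$, so exponentially many macro-variables can be unavoidable.

## 3 Constructing Abstractions

Let $F$ be a uniformly random environment, independent of $\xi$, and write $X=X^F$. A *seed* is an independent copy $s$ of the pair $(F,\xi)$. For an ancestral set $C$, let $R_C^s(x_C)$ be the state obtained by holding the clusters in $C$ at $x_C$ and generating all others with the mechanisms and noise specified by $s$. Computing it takes one run of a simulator.

We also summarize the evidence about which mechanism a cluster used. Given an integer $q\ge1$, define
$$p_v(a\mid x)=\Pr\big(F_v=a\mid X_{\mathrm{an}(v)}=x\big),\qquad \lambda_v(x)=\big(\lceil 2mq\,p_v(a\mid x)\rceil\big)_{a\in[m]}.$$
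When the mechanisms have densities, $p_v$ is the normalized vector of their $m$ likelihoods. The pair $(f_v,\lambda_v)$ occupies at most $L_0=\ell+m\lceil\log(2mq+1)\rceil$ bits.

> **Algorithm 1: Abstraction by random probing**
>
> **Input:** a model on $H$ and an integer $q$.
>
> **Output:** a map $\sigma_C(x_C)$ for each $C\in\mathcal L$.
>
> For each $C\in\mathcal L$, taking larger sets first:
>
> 1. Initialize $\sigma_C(x_C)$ to $(f_v(x_v),\lambda_v(x_C))$ if $C=\mathrm{an}(v)$, and to the empty string otherwise.
> 2. For each splitting $(A,B)$ of $C$ and each seed $s\in\mathcal S_A$, append $\sigma_B\big(R_C^s(x_C)\big)$.
> 3. Set $L_C=L_0+q\sum_{(A,B)\text{ splits }C}L_AL_B$.
> 4. Draw $t$ uniformly from $\{0,\dots,qL_C-1\}$, and let $\mathcal S_C$ be a list of $t$ fresh seeds.

When $\sigma_B$ is applied to a full state, it reads only the coordinates in $B$. The seeds are drawn once, after which every $\sigma_C$ is a deterministic map. The algorithm performs no search and no hypothesis tests.

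**Theorem 9.** *Let $0<\varepsilon<1$ and $q=\lceil10K(k+1)m^k/\varepsilon^2\rceil$. For every model on $H$, Algorithm 1 returns an $\varepsilon$-abstraction on $\widehat H$ with probability at least $9/10$. Its size, and the number of simulator runs needed to evaluate it at a state, are at most*
$$c\,(\ell/\varepsilon^2)^{\alpha(H)},$$
*where $c$ depends only on $H$ and $m$.*

The proof uses the fact that $X_B$ depends on $X_A$ only through $X_{A\cap B}$. A probe stored at $A\cap B$ is therefore as informative about $\sigma_A$, on average, as the real $\sigma_B$ is. If much confounding remained, one more seed would substantially reduce the conditional entropy of $\sigma_A$. This can happen for only a few list lengths, so a random length works.

**Corollary 10.** *For $0<\varepsilon<1$, every model has an $\varepsilon$-abstraction of size at most $c\,(\ell/\varepsilon^2)^{\alpha(H)}$ on every interpolating extension $D$, where $c$ depends only on $D$ and $m$.*

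## 4 Lower Bounds

The first bound shows that no member of $\mathcal L$ can be spared, regardless of which other nodes are added.

**Theorem 11.** *Suppose $D$ is not interpolating. For every $n$, there is a model with $m=2$, $\ell=1$ and at most $k^2n$ bits of low-level state for which every $\frac1{12k}$-abstraction on $D$ has size at least $n/4^k-1$.*

The second shows that no choice of high-level graph improves the exponent.

**Theorem 12.** *Let $\alpha=\alpha(H)$. For all sufficiently large $\ell$, there is a model with $m=2$ for which every $2^{-7k}$-abstraction, on any extension of $H$, has size at least $4\lfloor\ell/(4\alpha)\rfloor^{\alpha}-1$.*

To see why sizes multiply, let a common cause hold a matrix $M$, and let its two effects report $(x,Mx)$ and $(y,M^\top y)$ for random vectors $x,y$. The reports always agree on $y^\top Mx$. A summary of the cause can explain this agreement only by identifying $M$. The proof repeats this step along a tree of splittings.

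## 5 Discussion and Limitations

A coarsening guarantees small abstractions on its own graph exactly when any two clusters with a common ancestor have a greatest one. Every other coarsening has a canonical repair. Both the repair and its cost depend only on the ancestor order, so they can be computed from a learned coarsening before any mechanism is modeled.

Several limitations remain. A macro-variable may read several clusters, so these abstractions are not constructive in the sense of Beckers and Halpern (2019). The guarantee concerns a finite menu of interventions, hard low-level interventions may become soft high-level ones, and the added nodes are not intervention targets. Algorithm 1 needs a simulator and likelihood ratios, which is more than a dataset provides.

The constants can be very large, and tables for the kernels can be exponential in the size. We have shown that the exponent of $\ell$ is optimal, but have not shown this for the exponent of $1/\varepsilon$. Finally, the lower bounds are worst-case statements, and particular systems may admit much smaller abstractions.

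## Appendix A. Additional Related Work

### A.1 Causal Abstraction

Chalupka et al. (2016) define macro-variables by their effects, and our probes are a sampled, multivariate version of that idea. Xia and Bareinboim (2025) accommodate lossy maps by changing the high-level graph, which can introduce confounding. Massidda et al. (2026) remove confounding in exact linear abstractions, where a minimal extension need not exist or be unique. Our requirements differ from theirs in allowing approximation and overlapping macro-variables.

Rosset et al. (2018) bound the cardinality of latent variables needed to reproduce a distribution. Those latent variables need not be measurements of the original system, whereas our macro-variables must be.

### A.2 Lattices and Proof Techniques

Conditional independence given intersections of sets is the basis of the lattice models of Andersson and Perlman (1993). Van der Lugt (2025) shows that the concept lattice, which generalizes the Dedekind–MacNeille completion, is the canonical circuit shape for a given connectivity. That result is syntactic and does not concern the size of the variables.

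Lemma 14 adapts the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). It is also related to regularity lemmas proved by entropy increments (Tao, 2006) and by random sampling (Ishigami, 2006). Theorem 11 combines the discrepancy bound of Babai et al. (1992) with the principle that near-perfect agreement requires a common ancestor (Steudel and Ay, 2015). The matrix check in Theorem 12 is a form of the fingerprinting of Freivalds (1977).

## Appendix B. Proofs for Results in the Main Text

### B.1 The Completion

In any extension, profiles are ancestral sets of $H$, and they can only grow along edges.

**Proof of Proposition 5.** In $\widehat H$, take $j(A)=A$. In any interpolating extension,
$$A\subseteq W_{j(A)}\subseteq\bigcap_{v\in A^\uparrow}\mathrm{an}(v)=A,$$
where the equality holds because $A$ is an intersection of ancestor sets. So the nodes $j(A)$ are distinct. If there are no other nodes, every edge strictly increases the profile, and the extension is a subgraph of $\widehat H$.

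For $A=\mathrm{an}(v)$ one can always take $j(A)=v$. Thus $H$ is interpolating exactly when every member of $\mathcal L$ has this form. By induction on the number of intersected sets, it is enough to check pairwise intersections. ∎

### B.2 Upper Bounds

Write $S=(F,\xi)$ for the input that generates $X$. It is independent of all seeds. We use two properties of reruns, valid for ancestral sets $A$ and $B$.

- **(R1)** $X=R_A^S(X_A)$. The map $R_A^S$ depends only on $S_{V\setminus A}$, which is independent of $(X_A,F_A)$.
- **(R2)** The states $R_A^s(x_A)$ and $R_{A\cap B}^s(x_{A\cap B})$ agree on $B$.

Property (R1) holds because $(X_A,F_A)$ is a function of $S_A$. For (R2), go through $B$ in topological order. At $v\in A\cap B$, both states equal $x_v$. At $v\in B\setminus A$, both apply the same mechanism and noise to parents that lie in $B$.

Information quantities below are computed with the seeds held fixed, and $\mathbb E$ averages over the algorithm's choices. We abbreviate $\sigma_C(X_C)$ to $\sigma_C$, and write $\sigma_{\subsetneq A}$ for the tuple of all $\sigma_C$ with $C\subsetneq A$.

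**Lemma 13.** *For every cluster $u$,*
$$I\big(F_u;\,X,F_{V\setminus\mathrm{an}(u)}\mid\lambda_u\big)\le1/q.$$

**Proof.** By (R1), the left side is at most $I(F_u;X_{\mathrm{an}(u)}\mid\lambda_u)$. This is the average KL divergence from $p_u$ to the conditional law of $F_u$ given $\lambda_u$. Replacing the latter by any other distribution determined by $\lambda_u$ can only increase the average.

Use the distribution $\hat p$ obtained by normalizing $\lambda_u$. The entries of $\lambda_u$ sum to at most $2mq+m$, so $p_u(a)\le(1+\frac1{2q})\hat p(a)$ for every $a$. The divergence is therefore at most $\log(1+\frac1{2q})\le1/q$. ∎

**Lemma 14.** *Let $A\in\mathcal L$, and let $\sigma_{\mathcal B}$ be the tuple of all $\sigma_B$ with $B$ incomparable to $A$ under inclusion. Then*
$$\mathbb E\,I\big(\sigma_A;\,\sigma_{\mathcal B},F_{V\setminus A}\mid\sigma_{\subsetneq A},F_A\big)\le1/q.$$

**Proof.** Induction from larger sets to smaller ones gives three facts:

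- The string $\sigma_C$ has at most $L_C$ bits.
- The map $\sigma_C$ depends only on the lists $\mathcal S_{C'}$ with $C'\supsetneq C$.
- Appending a seed to any list only adds coordinates to $\sigma_C$.

Fix all lists except $\mathcal S_A$. This fixes the maps $\sigma_A$ and $\sigma_{\mathcal B}$. Let $s_1,s_2,\dots$ be independent seeds, and let $\sigma^t_{\subsetneq A}$ be the tuple obtained when $\mathcal S_A=(s_1,\dots,s_t)$. Define
$$\Phi_t=\mathbb E\,\mathrm{Ent}\big(\sigma_A\mid\sigma^t_{\subsetneq A},F_A\big)\in[0,L_A].$$

Fix $s_1,\dots,s_t$. Since $F_{V\setminus A}$ is part of $S_{V\setminus A}$, property (R1) gives
$$
\begin{aligned}
I\big(\sigma_A;\sigma_{\mathcal B},F_{V\setminus A}\mid\sigma^t_{\subsetneq A},F_A\big)
&\le I\big(\sigma_A;\sigma_{\mathcal B}\mid\sigma^t_{\subsetneq A},F_A,S_{V\setminus A}\big)\\
&=\mathbb E_{s_{t+1}}\,I\big(\sigma_A;\sigma_{\mathcal B}(R_A^{s_{t+1}}(X_A))\mid\sigma^t_{\subsetneq A},F_A\big).
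\end{aligned}\tag{1}
$$

Consider a set $B$ incomparable to $A$, and put $C=A\cap B$. By (R2),
$$\sigma_B\big(R_A^{s_{t+1}}(X_A)\big)=\sigma_B\big(R_C^{s_{t+1}}(X_C)\big).$$
If $C$ is empty, this is constant given the seeds. Otherwise $C\in\mathcal L$, $C\subsetneq A$, and $(A,B)$ splits $C$, so step 2 places this string in $\sigma^{t+1}_{\subsetneq A}$.

Hence $\sigma^{t+1}_{\subsetneq A}$ determines both $\sigma^t_{\subsetneq A}$ and $\sigma_{\mathcal B}(R_A^{s_{t+1}}(X_A))$. The expectation of (1) is therefore at most $\Phi_t-\Phi_{t+1}$. Averaging over $t\in\{0,\dots,qL_A-1\}$ gives at most $L_A/(qL_A)=1/q$. ∎

**Proof of Theorem 9.** Retention holds because $\sigma_{\mathrm{an}(v)}$ contains $f_v$. Causal order holds because $\sigma_A$ reads only the ancestral set $A$, which is its profile.

*Modularity.* Put $\partial A=\{v\}$ if $A=\mathrm{an}(v)$, and $\partial A=\emptyset$ otherwise. Take as the kernel at $A$ the conditional law of $\sigma_A$ given $(\sigma_{\subsetneq A},F_{\partial A})$, defined arbitrarily on null events. Let $P^e$ be the law of $\sigma$ given $F=e$.

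List $\mathcal L$ so that subsets come first, and let $\sigma_{<A}$ collect the variables preceding $A$. The chain rule gives
$$m^{-k}\sum_e\mathrm{KL}(P^e\,\|\,Q^e)=\sum_{A\in\mathcal L}I\big(\sigma_A;\sigma_{<A},F\mid\sigma_{\subsetneq A},F_{\partial A}\big).\tag{2}$$
The term for $A$ equals
$$I\big(\sigma_A;F_{A\setminus\partial A}\mid\sigma_{\subsetneq A},F_{\partial A}\big)+I\big(\sigma_A;\sigma_{<A},F_{V\setminus A}\mid\sigma_{\subsetneq A},F_A\big).$$
Every set preceding $A$ is a proper subset of $A$ or is incomparable to it. So the second summand has expectation at most $1/q$ by Lemma 14.

Expand the first summand by the chain rule, taking $u\in A\setminus\partial A$ in reverse topological order. Each resulting term has the form $I(\sigma_A;F_u\mid\sigma_{\subsetneq A},F_U)$ with $U\cap\mathrm{an}(u)=\emptyset$. Since $\mathrm{an}(u)\subsetneq A$, the tuple $\sigma_{\subsetneq A}$ contains $\lambda_u$. By Lemma 13, the term is at most
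$$I\big(F_u;\sigma_A,\sigma_{\subsetneq A},F_U\mid\lambda_u\big)\le1/q.$$

The expectation of (2) is thus at most $K(k+1)/q$. By Markov's inequality, with probability at least $9/10$ every environment satisfies
$$\mathrm{KL}(P^e\,\|\,Q^e)\le10K(k+1)m^k/q\le\varepsilon^2.$$
Pinsker's inequality then gives $\mathrm{TV}(P^e,Q^e)\le\varepsilon$.

*Size and cost.* The recursion in step 3 gives $L_C=O\big(q^{\alpha(C)-1}L_0^{\alpha(C)}\big)$ by induction, with constants depending only on $H$. Since $L_0=O(\ell\log(2q))$, the total size is $\sum_CL_C=O\big((q\ell)^{\alpha(H)}\big)$ at most.

Let $r_C$ be the number of simulator runs needed to evaluate $\sigma_C$. Then
$$r_C\le\sum_{(A,B)\text{ splits }C}qL_A(1+r_B),$$
so $1+r_C\le L_C$ by induction. ∎

**Proof of Corollary 10.** Take an $(\varepsilon/2)$-abstraction $\sigma$ from Theorem 9, with at most $L$ bits per node. Call $A\in\mathcal L$ *new* if it is not of the form $\mathrm{an}(v)$. The graph $D$ may lack edges between the nodes $j(A)$, so we replace each new variable by an independent noise variable.

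Let $b=L+\lceil\log(2K/\varepsilon)\rceil$. In the kernel of each new node, round all probabilities down to multiples of $2^{-b}$ and give the remainder to one value. Each kernel changes by at most $\varepsilon/(2K)$ in total variation. So the law of $\sigma$ is within $\varepsilon$ of the rounded model in every environment. For each new $A$, choose a map $\phi_A$ such that $\phi_A(y,N)$ follows the rounded kernel at parent value $y$ when $N$ is uniform on $\{0,1\}^b$.

Put $N_A=\sigma_A$ if $A$ is not new. For new $A$, use an independent component of $\zeta$ to draw $N_A$ uniformly from
$$\{z:\phi_A(\sigma_{\subsetneq A},z)=\sigma_A\},$$
taking a fixed value if this set is empty.

Compare this with the following process, which visits subsets first. At a new $A$, it draws $N_A$ uniformly and sets $\sigma_A=\phi_A(\sigma_{\subsetneq A},N_A)$. At any other $A$, it draws $N_A=\sigma_A$ from the kernel. In this process $\sigma$ follows the rounded model, and the conditional law of $N$ given $\sigma$ is exactly the one defined above. Hence the true law of $N$ is within $\varepsilon$ of its law under the process.

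Choose $j(\mathrm{an}(v))=v$, and set
$$Y_j=\big(N_A:\ j(A)\text{ is an ancestor of }j\text{ in }D\big).$$
The process then factorizes over $D$ as modularity requires. Each node copies the entries held by its parents, and the node $j(A)$ also draws $N_A$. For new $A$ this draw is uniform. For $A=\mathrm{an}(v)$ it depends only on $e_v$ and on the $N_B$ with $B\subsetneq A$, which determine $\sigma_{\subsetneq A}$ in the process. These entries are available because each such $j(B)$ is a proper ancestor of $v$.

Retention is unchanged. Causal order holds because $N_A$ is a function of $(X_A,\zeta)$, and $A=W_{j(A)}\subseteq W_j$ whenever $N_A$ occurs in $Y_j$. The size is at most $Kb$ times the number of nodes of $D$. ∎

### B.3 Lower Bounds

Both bounds use *relay models*. In a relay model, $\xi_v$ is a uniform bit string, possibly empty. Under mechanism 1, cluster $v$ stores $\xi_v$ and copies from its parents the strings of all its other ancestors. Under mechanism 2, its entire state is zero.

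Given an abstraction of a relay model, let $Y$ and $Q$ refer to the observational environment. For an ancestral set $C$, put $T_C=(Y_j:W_j\subseteq C)$.

**Lemma 15.** *In any abstraction of a relay model, and for ancestral sets $A,B,C$:*

1. *$T_C$ is almost surely a function of $(\xi_C,\zeta)$.*
2. *Under $Q$, the tuples $T_A$ and $T_B$ are conditionally independent given $T_{A\cap B}$.*

**Proof.** By causal order, $T_C$ is unchanged when every cluster outside $C$ switches to mechanism 2. The whole state is then a function of $\xi_C$, which proves the first claim.

The sets $\{j:W_j\subseteq A\}$ and $\{j:W_j\subseteq B\}$ are ancestral in $D$, and their intersection is $\{j:W_j\subseteq A\cap B\}$. Generate $Q$ with independent noise at each node. Then $T_A$ and $T_B$ are functions of $T_{A\cap B}$ and of disjoint collections of further noise variables. This proves the second claim. ∎

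**Proof of Theorem 11.** Let interpolation fail at $A\in\mathcal L$. Let $w_1,\dots,w_r$ be the members of $A$ with no proper descendant in $A$. Use the relay model in which $w_i$ draws $x_i\in\mathbb F_2^n$ and all other strings are empty. Its state has at most $k^2n$ bits. Every $v\in A^\uparrow$ stores all the $x_i$, and we give it the feature
$$b=\sum_{t=1}^n\prod_{i=1}^r x_{i,t}\pmod 2.$$
All other features are constant.

Take an $\varepsilon$-abstraction of size $N$, with $\varepsilon=1/(12k)$. Let $J=\{j:A\subseteq W_j\}$, which is closed under taking descendants, and let $T=(Y_j:j\notin J)$.

*The tuple $T$ predicts $b$.* Since interpolation fails, each $j\in J$ is a non-ancestor of some $v\in A^\uparrow$. Partition $J$ into sets $J_v$, for $v\in A^\uparrow$, such that $J_v$ contains no ancestor of $v$. Let $b_v$ be the feature decoded from $Y_v$. These bits always agree under the true law, so they all agree with probability at least $1-\varepsilon$ under $Q$.

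Generate $Q$ with independent noise at each node, and fix $v_0\in A^\uparrow$. Resample the noise of the sets $J_v$, one set at a time. Every intermediate configuration has law $Q$, and $T$ never changes. Resampling $J_v$ leaves $b_v$ unchanged, so it changes $b_{v_0}$ with probability at most $2\varepsilon$.

The final value of $b_{v_0}$ is a function of $T$ and the fresh noise. Fixing the best value of that noise gives a function $\psi$ with $Q(\psi(T)\ne b_{v_0})\le2k\varepsilon$. Under the true law, therefore, $\Pr(\psi(T)\ne b)\le(2k+1)\varepsilon\le1/4$. Equivalently,
$$\mathbb E\,(-1)^{b+\psi(T)}\ge1/2.\tag{3}$$

*A short tuple cannot predict $b$.* If $j\notin J$, the ancestral set $W_j$ omits some $w_i$. By Lemma 15, $Y_j$ then does not depend on $x_i$. So for almost every fixed $\zeta$, the indicator of any value of $T$ is a product $\prod_{i=1}^r\varphi_i$, where $\varphi_i$ is $\{0,1\}$-valued and does not depend on $x_i$.

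Let $x^0,x^1$ be independent copies of $x=(x_1,\dots,x_r)$. Applying Cauchy–Schwarz once for each $i$, as in Babai et al. (1992), gives
$$\Big|\mathbb E\,(-1)^b\prod_i\varphi_i\Big|^{2^r}\le\mathbb E\prod_{z\in\{0,1\}^r}(-1)^{b(x_1^{z_1},\dots,x_r^{z_r})}=\mathbb E\,(-1)^{\sum_t\prod_i(x^0_{i,t}+x^1_{i,t})}=(1-2^{1-r})^n.$$
Each value of $T$ thus contributes at most $2^{-n/4^r}$ to the left side of (3). There are at most $2^N$ values, so $N\ge n/4^r-1\ge n/4^k-1$. ∎

**Proof of Theorem 12.** Put $n=\lfloor\ell/(4\alpha)\rfloor$ and $\varepsilon=2^{-7k}$.

*A tree of splittings.* Start from a set $C$ with $\alpha(C)=\alpha$, and repeatedly apply splittings that attain the maximum in the definition of $\alpha$. This produces a binary tree with $\alpha$ leaves, whose nodes $z$ carry labels $C_z\in\mathcal L$. Labels grow strictly toward the leaves, so the depth is at most $k-1$. Let $\nu(z)$ be the number of leaves in the subtree at $z$.

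Every leaf label has the form $\mathrm{an}(v)$. Otherwise, write it as an intersection of as few ancestor sets as possible. The first of these and the intersection of the rest would form a splitting.

*The model.* We define a string $Z_z$ of length $4n^{\nu(z)}$ for each tree node. The root string is uniform and is drawn at a cluster in the root's label.

Suppose $z$ has children $z'$ and $z''$. Put $a=2n^{\nu(z')}$ and $b=2n^{\nu(z'')}$, and read $Z_z$ as an $a\times b$ matrix $M$ over $\mathbb F_2$. Fix families
$$(x_i)_{i\in\{0,1\}^a}\ \text{in }\mathbb F_2^b,\qquad (y_h)_{h\in\{0,1\}^b}\ \text{in }\mathbb F_2^a,$$
such that every nonzero linear form is nonzero on at least a quarter of the corresponding family. Random families have this property with positive probability for large $n$. Indeed, Hoeffding's inequality bounds the failure probability for the first family by $2^b\exp(-2^a/8)<1$, since $a\ge2n$ and $b\le2n^\alpha$. The second family is symmetric.

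Draw a fresh uniform index $i$ at a cluster in $C_{z'}\setminus C_z$, and a fresh uniform index $h$ at a cluster in $C_{z''}\setminus C_z$. Set
$$Z_{z'}=(i,\,Mx_i),\qquad Z_{z''}=(h,\,M^\top y_h).$$
These have the required lengths $2a$ and $2b$.

Use the relay model in which $\xi_v$ concatenates everything drawn at $v$. Each $Z_z$ is then a function of $\xi_{C_z}$. Let $f_v$ concatenate the strings of the leaves labeled $\mathrm{an}(v)$. This is a function of the state of $v$ and has at most $4n\alpha\le\ell$ bits.

*Every string can be decoded.* Take an $\varepsilon$-abstraction on any extension. Let $\eta_z$ be the least error probability of guessing $Z_z$ from $T_{C_z}$. By retention, $\eta_z=0$ at the leaves. We claim that at every internal node
$$\eta_z\le64(\varepsilon+\eta_{z'}+\eta_{z''}).\tag{4}$$

Write $T=T_{C_z}$ and $\beta=\varepsilon+\eta_{z'}+\eta_{z''}$, and let $P$ be the true law of $(T,Z_{z'},Z_{z''})$. Replace the last two coordinates by their best guesses from $T_{C_{z'}}$ and $T_{C_{z''}}$, and then pass from the true law of $Y$ to $Q$. This gives a law $\widetilde Q$ with $\mathrm{TV}(P,\widetilde Q)\le\beta$. By Lemma 15, the last two coordinates are conditionally independent given the first under $\widetilde Q$.

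Define two more laws, both with the true marginal on $(T,Z_{z'})$. In $P'$, the third coordinate is drawn from its conditional law given $T$ under $\widetilde Q$. In $P^\times$, it is drawn from its conditional law given $T$ under $P$.

We have $\mathrm{TV}(P',\widetilde Q)\le\beta$, so $\mathrm{TV}(P,P')\le2\beta$. Also, $\mathrm{TV}(P^\times,P')$ equals the distance between the marginals of $P$ and $P'$ on the first and third coordinates, so it is at most $2\beta$. Thus $\mathrm{TV}(P,P^\times)\le4\beta$.

By Lemma 15, $(i,h)$ is independent of $(M,T)$. Under $P^\times$, the two strings are therefore $(i,Mx_i)$ and $(h,\widetilde M^\top y_h)$. Here $M$ and $\widetilde M$ are independent draws from the conditional law of $M$ given $T$, and $i,h$ are uniform and independent of everything else.

From the two strings one can check whether
$$y_h^\top(Mx_i)=(\widetilde M^\top y_h)^\top x_i.$$
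This check always succeeds under $P$. If $M\ne\widetilde M$, then $(M-\widetilde M)x_i\ne0$ with probability at least $1/4$. Given that event, the check fails with probability at least $1/4$. Hence $\Pr(M\ne\widetilde M)/16\le4\beta$. Guessing the most likely value of $M$ given $T$ succeeds with probability at least $\Pr(M=\widetilde M)$, which proves (4).

*Conclusion.* By (4),
$$\eta_z+\varepsilon\le128\max(\eta_{z'}+\varepsilon,\ \eta_{z''}+\varepsilon).$$
The error at the root is therefore at most $128^{k-1}\varepsilon\le1/2$. The root string is uniform on $4n^\alpha$ bits, so a guess based on $N$ bits succeeds with probability at most $2^{N-4n^\alpha}$. The abstraction must have size $N\ge4n^\alpha-1$. ∎

**Proof of Theorem 6.** Corollary 10 gives the upper bound in part 1, and Theorem 12 gives the lower bound. Since $2^{-7k}\le1/(12k)$, letting $n\to\infty$ in Theorem 11 gives part 2. The lower bounds extend to larger $m$ and $\ell$ by repeating mechanisms and padding features. ∎
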